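\documentclass[a4paper, 12pt, reqno]{amsart}

\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage{geometry}
\usepackage[utf8]{inputenc}
\usepackage[hidelinks]{hyperref}

\newcommand\E{{\mathbb E}}
\renewcommand\Pr{{\mathbb P}}
\newcommand\norm[1]{\lVert #1 \rVert}
\newcommand\ip[2]{\langle #1, #2 \rangle}
\newcommand{\R}{\mathbb{R}}
\newcommand{\e}{{\mathrm{e}}}
\newcommand{\eps}{\varepsilon}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\title[Smallest H\"older constants of martingales]{Smallest H\"older constants of vector-valued martingales with unit steps}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We ask how small $\max_{j<k\le n}\norm{M_k-M_j}/\sqrt{k-j}$ can be for a martingale in $\R^d$ whose steps have length exactly one. The smallest bound that can hold almost surely is $(1+o(1))\sqrt{\ln n}$ in the plane, and it has order $\sqrt{1+(\ln\ln n)/d}$ for $d\ge3$. If an exceptional event of probability $1/n$ is allowed, the order $\sqrt{\ln\ln n}$ is attained already in the plane. We also construct, for each $d\ge2$, a continuous martingale in $\R^d$ with quadratic variation $t$ whose uniform modulus of continuity has order $\sqrt{h\ln\ln(1/h)}$. This order is optimal and is smaller than that of Brownian motion.
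\end{abstract}

\maketitle

\section{Introduction}

Let $(M_k)_{k=0}^n$ be a martingale in the Euclidean space $\R^d$ that starts at the origin. We say that it has \emph{unit steps} if every difference $X_k=M_k-M_{k-1}$ satisfies $\norm{X_k}=1$ almost surely. For such a martingale, an inequality of Pinelis \cite[Theorem 3.5]{Pin94} gives
\begin{equation}\label{eq:Pinelis}
  \Pr(\norm{M_n}\ge x\sqrt n)\le 2\e^{-x^2/2},\qquad x\ge0,
\end{equation}
and Ju\v{s}kevi\v{c}ius and \v{S}ileikis \cite{JS26} recently replaced the right-hand side by a constant multiple of the Gaussian tail. The dimension plays no role in these bounds. Indeed, by a theorem of Kallenberg and Sztencel \cite{KS91}, the norms $\norm{M_k}$ and the step lengths can always be reproduced by a planar martingale.

This reduction does not preserve the other distances along the path, and we ask how they depend on the dimension. Consider the H\"older constant
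\[
  H_n=\max_{0\le j<k\le n}\frac{\norm{M_k-M_j}}{\sqrt{k-j}} .
\]
By \eqref{eq:Pinelis} and the union bound, $H_n=O(\sqrt{\ln n})$ with probability tending to one, whatever the dimension. For $d=1$ the martingale is the simple random walk, and $H_n\sim\sqrt{2\ln n}$ almost surely by a result of Shao \cite{Sha95}. For $d\ge n$ the steps can be mutually orthogonal, and then $H_n=1$.

Let $\rho_d(n)$ be the infimum of the numbers $x$ such that some martingale in $\R^d$ with unit steps has $H_n\le x$ almost surely. Clearly $\rho_1(n)=\sqrt n$. Our first result shows that the order of growth drops in dimension two, drops again in dimension three, and then stays the same in every fixed dimension. Throughout, $c$ and $C$ denote positive absolute constants whose values may change.

\begin{theorem}\label{thm:main}
\textup{(a)} As $n\to\infty$,
\[
  \rho_2(n)=(1+o(1))\sqrt{\ln n}.
\]
\textup{(b)} For all $d\ge3$ and $n\ge3$,
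\[
  c\sqrt{1+\frac{\ln\ln n}{d}}\le\rho_d(n)\le C\sqrt{1+\frac{\ln\ln n}{d}} .
\]
\end{theorem}

Part (b) follows from two stronger statements. The first controls the increments from both sides. It also shows that the gap between dimensions two and three is caused by events of small probability.

\begin{theorem}\label{thm:upper}
For all $d\ge2$ and $n\ge3$ there is a martingale in $\R^d$ with unit steps for which the event
\[
  \left|\frac{\norm{M_k-M_j}}{\sqrt{k-j}}-1\right|\le C\sqrt{\frac{\ln(d\ln n)}{d}}
  \quad\text{for all }0\le j<k\le n
\]
has probability one if $d\ge3$, and probability at least $1-1/n$ if $d=2$.
\end{theorem}

The second shows that the iterated logarithm cannot be removed by discarding a rare event.

\begin{theorem}\label{thm:lower}
Every martingale in $\R^d$ with unit steps satisfies, for $n\ge2$ and $x\ge1$,
\[
  \Pr(H_n\le x)\le\frac{\e^{Cdx^2}}{\ln n}.
\]
\end{theorem}

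Together these theorems determine how far the dimension of a martingale with orthonormal steps can be reduced when all distances matter. Fix $\eps\in(0,1)$. The least dimension in which a martingale with unit steps can satisfy
\[
  (1-\eps)\sqrt{k-j}\le\norm{M_k-M_j}\le(1+\eps)\sqrt{k-j}\quad\text{for all }0\le j<k\le n
\]
has order $\ln\ln n$ as $n\to\infty$, whether this is required almost surely or with probability $1/2$. For comparison, a deterministic sequence with these distances exists in a dimension that depends only on $\eps$, by the work of Kahane \cite{Kah81} and Talagrand \cite{Tal92} on quasi-helices. Independent random directions and a union bound, as in the Johnson--Lindenstrauss lemma \cite{JL84}, give dimension $O(\ln n)$.

Our last result concerns continuous time. Call a continuous martingale $(W_t)_{0\le t\le1}$ in $\R^d$ \emph{normalized} if $W_0=0$ and the quadratic variations of its coordinates add up to $t$. For $d=1$ it is a Brownian motion, so it has L\'evy's modulus of continuity $\sqrt{2h\ln(1/h)}$. In higher dimensions a bound of iterated logarithm type can hold at all times at once. Put
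\[
  \Lambda(W)=\limsup_{h\to0+}\ \sup_{0\le t\le1-h}\frac{\norm{W_{t+h}-W_t}}{\sqrt{h\ln\ln(1/h)}} .
\]

\begin{theorem}\label{thm:continuous}
For every $d\ge2$ there is a normalized continuous martingale in $\R^d$ with $\Lambda(W)\le C/\sqrt d$ almost surely. Every normalized continuous martingale in $\R^d$ has $\Lambda(W)\ge\sqrt{2/d}$ almost surely.
\end{theorem}

The second assertion is a routine consequence of the law of the iterated logarithm, included to show that the first has the right order. We do not determine the best constants in Theorems~\ref{thm:main}(b) and~\ref{thm:continuous}.

Section~2 describes the earlier methods on which we build and explains why many increments are harder to control than one. In Section~3 we prove the technical statements behind the constructions. Theorems~\ref{thm:main}--\ref{thm:continuous} are proved in Section~4.

\section{Difficulties with many increments}

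A single distance is easy to control when $d\ge2$. If each step is orthogonal to the current position, then $\norm{M_k}=\sqrt k$ for all $k$. This device appears in Spencer's balancing games \cite{Spe77} and, for martingales, in the work of Lee, Peres and Smart \cite{LPS14}. Kohn and Serfaty \cite{KoS06} connected such games with motion by curvature. The work closest to our question seems to be that of Larsson and Ruf \cite{LR20}, who characterized how long a normalized continuous martingale can be kept almost surely inside a convex body. There the constraint involves only the current position. We know of no earlier study of $\rho_d(n)$.

We have to respect constraints on about $\ln n$ time scales, while a step in $\R^d$ can in general be made orthogonal to only $d-1$ vectors. A natural attempt is to add up the exponential martingales behind the union bound and to step orthogonally to the gradient of the sum, as is done in discrepancy theory (see \cite{LRR17}). This turns the union bound into an almost sure bound, but does not improve its order $\sqrt{\ln n}$.

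To do better, we arrange the time intervals in a tree whose degrees are polylogarithmic for fixed $d$. An interval is ignored until its increments become unusually large. Among the intervals that need attention, the shortest one has priority. One orthogonality condition protects this interval and its parent, in such a way that the parent loses very little. Earlier ancestors are left unprotected, but with high probability only for a short total time. The exceptional event is detected by a single nonnegative martingale, and in $\R^3$ a second orthogonality condition keeps that martingale constant.

In the plane there is no room for the second condition. An almost sure bound forces one coordinate to be nearly frozen after a suitable history, and the other coordinate then behaves like a simple random walk. This gives the lower bound in Theorem~\ref{thm:main}(a). To match its constant, we replace the sum of exponentials by an iterated smooth maximum, in which each time scale is smoothed at its own length scale.

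\section{Inequalities for products and smooth maxima}

Let $\xi_1,\xi_2,\dots$ be independent Rademacher random variables. The discrete martingales that we construct have steps $X_t=\xi_tv_t$, where the unit vector $v_t$ is \emph{predictable}, that is, determined by $X_1,\dots,X_{t-1}$.

Fix a real number $B\ge100$ and a power of two $N$. For $i\ge0$ let $\kappa_i=B+i$, let $b_i$ be the power of two in $[\kappa_i^8,2\kappa_i^8)$, and put
\[
  n_0=N,\qquad n_{i+1}=n_i/b_i .
\]
Note that $b_i$ is nondecreasing and that $n_i/N$ does not depend on $N$. Theorem~\ref{thm:upper} and the construction in Theorem~\ref{thm:continuous} will both come from the following statement.

\begin{theorem}\label{thm:scales}
Let $d\ge2$ and $B\ge100d^2$. There is a martingale $(M_k)_{k=0}^N$ in $\R^d$ with unit steps such that, for every integer $q\ge0$, the event that
\begin{equation}\label{eq:scales}
  \left|\frac{\norm{M_k-M_j}}{\sqrt{k-j}}-1\right|
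  \le C\sqrt{\frac1d\ln\Big(B+\ln\frac{N}{k-j}\Big)}
\end{equation}
for all $0\le j<k\le N$ with $k-j\le n_q/2$ has probability one if $d\ge3$, and probability at least $1-\e^{-B-q}$ if $d=2$.
\end{theorem}

Its proof closes this section and rests on Lemma~\ref{lem:products}. Lemmas~\ref{lem:derivative} and~\ref{lem:step} are needed only for Theorem~\ref{thm:main}(a). We shall use the elementary inequalities
\begin{equation}\label{eq:log}
  y-y^2\le\ln(1+y)\le y-y^2/4,\qquad |y|\le1/2 .
\end{equation}

When $n_i\ge1$, we split $\{1,\dots,N\}$ into consecutive intervals of length $n_i$, called the \emph{blocks of level $i$}. The blocks form a tree under inclusion, in which a block of level $i$ has either $b_i$ children or none.

\begin{lemma}\label{lem:products}
Let $E_1,\dots,E_N$ be subspaces of $\R^d$ of dimension at least two. For every block $I$ of level $i$ and every $t\in I$, let $g^I_t\in\R^d$ be a given function of the unit vectors $X_1\in E_1,\dots,X_{t-1}\in E_{t-1}$ such that
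\begin{equation}\label{eq:bets}
  \norm{g^I_t}\le1/2,\qquad \norm{g^I_t}^2\le\kappa_i/n_{i+1}.
\end{equation}
Put $F^I_t=\prod_{s\in I,\,s\le t}(1+\ip{g^I_s}{X_s})$. Then there are predictable unit vectors $v_t\in E_t$ such that, for every $q\ge0$, with probability at least $1-\e^{-\kappa_q}$,
\begin{equation}\label{eq:products}
  F^I_t\le b_i^4\quad\text{for all $t$ and all blocks $I$ of level $i\ge q$.}
\end{equation}
If every $E_t$ has dimension at least three, they can be chosen so that \eqref{eq:products} always holds with $q=0$.
\end{lemma}

\begin{proof}
Call a block $I$ of level $i$ \emph{active} at time $t$ if $t\in I$ and $F^I_s\ge b_i^2$ for some $s<t$. Let $\tilde g^I_t=g^I_t$ if $I$ is active at time $t$, and $\tilde g^I_t=0$ otherwise. Let $U^I$ be the process $F^I$ stopped when it first becomes at least $b_i^2$, so that $U^I_t\le\frac32b_i^2$. If some block is active at time $t$, call the smallest such block the \emph{leader} at time $t$. Both the active blocks and the leader are predictable.

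For blocks $J\subseteq I$, let $F^{I,J}_t$ be the product of $1+\ip{\tilde g^I_s}{X_s}$ over the times $s\le t$ at which $J$ is the leader. Whenever $I$ is active, the leader is contained in $I$. Hence
\begin{equation}\label{eq:factor}
  F^I_t=U^I_t\prod_{J\subseteq I}F^{I,J}_t .
\end{equation}

\emph{The first condition.} If the leader $J$ at time $t$ has a parent $I$ of level $i$, we require
\[
  v_t\perp F^{J,J}_{t-1}\,g^J_t+b_iF^{I,J}_{t-1}\,\tilde g^I_t .
\]
If the leader $J$ has level $0$, we require $v_t\perp g^J_t$, so that $F^{J,J}\equiv1$. If there is no leader, we require nothing. For every block $J$ with parent $I$ of level $i$, the sum $F^{J,J}_t+b_iF^{I,J}_t$ then equals $1+b_i$ at all times. Both terms are positive, so
\[
  F^{J,J}_t\le1+b_i\le 1+b_{i+1},\qquad F^{I,J}_t\le1+1/b_i .
\]
For a block $I$ of level $i$, let $T_I$ be the set of times in $I$ at which the leader has level at least $i+2$. Since $I$ has at most $b_i$ children, \eqref{eq:factor} gives
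\begin{equation}\label{eq:reduce}
  F^I_t\le\tfrac32b_i^2(1+b_i)\exp(1+S^I_t),\qquad
  S^I_t=\sum_{s\in T_I,\,s\le t}\ip{\tilde g^I_s}{X_s}.
\end{equation}
Thus $F^I_t\le b_i^4$ whenever $S^I_t\le2$. If $n_{i+2}<1$, then $T_I$ is empty and we are done with $I$. From now on, sums over levels $i$ include only those with $n_{i+2}\ge1$.

\emph{The second condition.} For a block $I$ of such a level $i$, define
\[
  Q^I_t=\prod_{s\in T_I,\,s\le t}\big(1+\kappa_i^2\ip{\tilde g^I_s}{X_s}\big),\qquad
  R^I_t=\prod_J\big(1+U^J_t/b_{i+2}^2\big),
\]
where $J$ runs over the $b_ib_{i+1}$ grandchildren of $I$. As $n_{i+1}\ge b_{i+1}\ge\kappa_i^8$, condition \eqref{eq:bets} gives $\kappa_i^2\norm{\tilde g^I_s}\le1/2$. So both processes are positive, with $Q^I_0=1$ and $R^I_0\le\e$. The increment of each at time $t$ is the inner product of $X_t$ with a predictable vector. For $R^I$ this holds because at most one factor changes at a time. The same is therefore true of the nonnegative martingale
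\[
  \Psi^q_t=\sum_{i\ge q}\ \sum_{I\text{ of level }i}\e^{-\kappa_i^2}\,(Q^I_t+R^I_t).
\]
There are $b_0\cdots b_{i-1}\le\kappa_i^{9\kappa_i}\le\e^{\kappa_i^2/2}$ blocks of level $i$, so
\[
  \Psi^q_0\le(1+\e)\sum_{i\ge q}\e^{-\kappa_i^2/2}\le\e^{-\kappa_q}.
\]
By the maximal inequality, the event $\mathcal G_q=\{\max_t\Psi^q_t<1\}$ has probability at least $1-\e^{-\kappa_q}$. If all $E_t$ have dimension at least three, we also require $v_t$ to be orthogonal to the predictable vector that gives the increment of $\Psi^0$. Then $\Psi^0$ is constant and $\mathcal G_0$ always occurs.

\emph{Conclusion.} Suppose that $\mathcal G_q$ occurs, and let $I$ have level $i\ge q$. If $I'$ is a block of level $r\ge i$ that has grandchildren, then $R^{I'}_N\le\e^{\kappa_r^2}$. Each grandchild that is ever active contributes a factor of at least $2$ to $R^{I'}_N$, so there are at most $2\kappa_r^2$ of them. Consequently
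\[
  |T_I|\le\sum_{r\ge i}\frac{n_i}{n_r}\cdot2\kappa_r^2\,n_{r+2}
  \le2n_i\sum_{r\ge i}\kappa_r^{-14}\le n_i\kappa_i^{-12}.
\]
By \eqref{eq:log} and \eqref{eq:bets},
\[
  \kappa_i^2\ge\ln Q^I_t\ge\kappa_i^2S^I_t-\kappa_i^5|T_I|/n_{i+1}.
\]
It follows that $S^I_t\le1+b_i\kappa_i^{-9}\le2$, and \eqref{eq:reduce} gives \eqref{eq:products}.
\end{proof}

We turn to the smooth maximum. Let $0<\eta\le1/10$ and $D\ge1$, and let $0<\lambda_1\le\dots\le\lambda_\nu\le1$ satisfy
\begin{equation}\label{eq:lacunary}
  \sum_{k\le i}\lambda_k\le D\lambda_i,\qquad\sum_{k\ge i}\frac1{\lambda_k}\le\frac D{\lambda_i},
  \qquad i=1,\dots,\nu .
\end{equation}
Put $\theta=\eta/(32D)$. Let $\psi(x)=\theta\e^x$ for $x\le0$ and $\psi(x)=\min\{1,\theta(1+x)\}$ for $x\ge0$. Define $\phi(x)=\int_{-\infty}^{x+x_0}\psi$, with $x_0$ chosen so that $\phi(x)=x$ for all large $x$. Then $\phi$ is convex, $\phi(x)\ge\max\{0,x\}$ and $0<\phi'\le1$. Moreover, $\phi'$ is $\theta$-Lipschitz and $\ln\phi'$ is $1$-Lipschitz. Integrating the last property gives
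\begin{equation}\label{eq:phi}
  \phi(x+s)-\phi(x)\le\phi'(x)(\e^s-1),\qquad x,s\in\R .
\end{equation}
For $z\in\R^\nu$ define
\[
  \Gamma_1(z)=z_1,\qquad
  \Gamma_i(z)=\Gamma_{i-1}(z)+\frac1{\lambda_i}\phi\big(\lambda_i(z_i-\Gamma_{i-1}(z))\big),
  \qquad\Gamma=\Gamma_\nu .
\]
The expression defining $\Gamma_i$ is convex and nondecreasing in the pair $(\Gamma_{i-1},z_i)$. So each $\Gamma_i$ is convex, continuously differentiable and nondecreasing in every coordinate. Adding a constant to all coordinates adds the same constant to $\Gamma_i$. In particular, $\Gamma_i$ is $1$-Lipschitz in the supremum norm and its partial derivatives sum to one. Finally, $\Gamma(z)\ge\max_iz_i$.

\begin{lemma}\label{lem:derivative}
There is a constant $K$, depending only on $\eta$ and $D$, such that
\[
  \partial_i\Gamma(z)\le K\exp\big(\lambda_i(z_i-\Gamma(z))\big)\quad\text{for all $z$ and $i$.}
\]
\end{lemma}

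\begin{proof}
Choose $a\ge1$, depending only on $\theta$, such that $\phi(x)=x$ for $x\ge a$ and $\phi'(x)\le a\e^x$ for all $x$. Considering $x\le a$ and $x\ge a$ separately, we get $\phi'(x)\le a\e^a\e^{x-\phi(x)}$. With $x_k=\lambda_k(z_k-\Gamma_{k-1}(z))$ we have
\[
  \partial_i\Gamma(z)=\phi'(x_i)\prod_{k>i}(1-\phi'(x_k)),
\]
where the first factor is read as $1$ if $i=1$. This first factor is at most $a\e^a\exp(\lambda_i(z_i-\Gamma_i(z)))$. If the product is nonzero, then $x_k<a$ for all $k>i$. In that case $\Gamma(z)-\Gamma_i(z)\le aD/\lambda_i$ by \eqref{eq:lacunary}. Hence $K=a\e^{a+aD}$ works.
\end{proof}

\begin{lemma}\label{lem:step}
Let $\beta_i=(\frac12+2\eta)\lambda_i$. For all $z\in\R^\nu$ and $y\in[-1,1]^\nu$,
\[
  \min\{\Gamma(z+y-\beta),\ \Gamma(z-y-\beta)\}\le\Gamma(z).
\]
\end{lemma}

\begin{proof}
For $\sigma=\pm1$ put $\Delta_i(\sigma)=\Gamma_i(z+\sigma y-\beta)-\Gamma_i(z)$. Write $\E_\alpha$ for the expectation over a random sign $\sigma$ with mean $\alpha$. We show by induction that there are numbers $\alpha_i$ with
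\[
  |\alpha_i|\le16\theta\sum_{k\le i}\lambda_k\qquad\text{and}\qquad\E_{\alpha_i}\Delta_i\le0 .
\]
The case $i=\nu$ proves the lemma. Note that the first bound implies $|\alpha_i|\le\eta\lambda_i$. For $i=1$ take $\alpha_1=0$.

Let $i\ge2$, and write $\alpha=\alpha_{i-1}$ and $\lambda=\lambda_i$. The number $\mu=\frac12(\Delta_{i-1}(1)-\Delta_{i-1}(-1))$ lies in $[-1,1]$, and the induction hypothesis gives
\[
  \Delta_{i-1}(\sigma)\le\Delta:=\mu(\sigma-\alpha),\qquad|\Delta|\le2|\mu| .
\]
Put $x=\lambda(z_i-\Gamma_{i-1}(z))$, $p=\phi'(x)$ and $s=\lambda(\sigma y_i-\beta_i)$, so that $|s|\le2\lambda$. By monotonicity,
\[
  \Delta_i\le\Delta+\lambda^{-1}\big(\phi(x+s-\lambda\Delta)-\phi(x)\big).
\]
Between $x+s$ and $x+s-\lambda\Delta$, the derivative $\phi'$ differs from $p$ by at most $4\theta\lambda$. Together with \eqref{eq:phi} this yields
\[
  \Delta_i\le(1-p)\Delta+8\theta\lambda|\mu|+\frac p\lambda(\e^s-1).
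\]
If $|\alpha'|\le\eta\lambda$, then Hoeffding's lemma gives
\[
  \E_{\alpha'}\e^s\le\exp(\lambda|\alpha'|+\lambda^2/2-\lambda\beta_i)\le\e^{-\eta\lambda^2}\le1-\eta\lambda^2/2,
\]
and therefore
\[
  \E_{\alpha'}\Delta_i\le(1-p)\mu(\alpha'-\alpha)+8\theta\lambda|\mu|-p\eta\lambda/2 .
\]
If $p\ge1/2$, the right-hand side is nonpositive for $\alpha'=\alpha$, because $8\theta\le\eta/4$. If $p<1/2$, it is nonpositive for $\alpha'=\alpha-16\theta\lambda\operatorname{sgn}\mu$. In both cases $\alpha_i=\alpha'$ has the required size.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:scales}]
If $d=2$, let $m=1$ and $E_t=\R^2$. If $d\ge3$, let $m$ be the largest power of two with $3m\le d$. Choose mutually orthogonal three-dimensional subspaces $E_1,\dots,E_m$ and continue periodically by $E_{t+m}=E_t$. In both cases $d/6\le m\le d$. Let $P_t$ be the orthogonal projection onto $E_t$, and put $\eps_i=\sqrt{(\ln b_i)/m}$. Since $\kappa_i\ge100d^2$, we have
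\begin{equation}\label{eq:room}
  m\ln b_i\le9d\ln\kappa_i\le9d\sqrt{\kappa_i}\le\kappa_i .
\end{equation}

A \emph{window} is a pair $(j,\ell)$, where $\ell\in\{1,2,4,\dots,N\}$ and $j\in[0,N)$ is a multiple of $\max\{1,\ell/(2m)\}$. Its times are the integers $t$ with $j<t\le\min\{j+\ell,N\}$. Its level is the $i$ for which $n_{i+1}<\ell\le n_i$, so its times meet at most two blocks of level $i$. To such a window we attach the numbers
\[
  r=(1+28\eps_i)\sqrt\ell,\qquad\lambda=\frac{m\eps_i}{r\sqrt\ell},
\]
and predictable vectors $u_t$. We set $u_t=P_t(M_{t-1}-M_j)$ if $t$ is a time of the window and $\norm{M_s-M_j}\le r$ for all $j\le s<t$. Otherwise $u_t=0$.

For any unit steps $X_t\in E_t$ we have
\begin{equation}\label{eq:u}
  \norm{u_t}\le\min\{r,\ell/m\},\qquad\sum_t\norm{u_t}^2\le r^2\ell/m .
\end{equation}
The first bound holds because at most $\ell/m$ earlier steps of the window lie in $E_t$. For the second, group the times into cycles $s+1,\dots,s+m$, where $s=j,j+m,\dots$. Within a cycle, $P_t(M_{t-1}-M_j)=P_t(M_s-M_j)$. So the first cycle contributes nothing, and each of the at most $\ell/m$ others contributes at most $r^2$. From \eqref{eq:room} and \eqref{eq:u} we obtain
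\begin{equation}\label{eq:lambdau}
  \norm{\lambda u_t}\le\frac{\eps_i\sqrt\ell}{r}\le\frac12,\qquad
  \norm{\lambda u_t}^2\le\frac{m\ln b_i}{\ell}\le\frac{\kappa_i}{n_{i+1}},\qquad
  \sum_t\norm{\lambda u_t}^2\le\ln b_i .
\end{equation}

For a block $I$ of level $i$, let $F^I_t$ be the average of the products
\begin{equation}\label{eq:oneproduct}
  \prod_{s\in I,\,s\le t}(1\pm\lambda\ip{u_s}{X_s})
\end{equation}
over both signs and all windows of level $i$ that meet $I$. There are at most $5mn_i/\ell$ such windows of length $\ell$, hence at most $10mb_i\le b_i^2$ products in all. For $t\in I$ we have $F^I_t=F^I_{t-1}(1+\ip{g^I_t}{X_t})$, where $g^I_t$ is a predictable convex combination of the vectors $\pm\lambda u_t$. By \eqref{eq:lambdau}, condition \eqref{eq:bets} holds. Choose the martingale by Lemma~\ref{lem:products}. It remains to deduce \eqref{eq:scales} from \eqref{eq:products}.

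Consider a window of level $i\ge q$. For each block $I$ of level $i$ that it meets, the products \eqref{eq:oneproduct} are at most $b_i^6$. By \eqref{eq:log} and \eqref{eq:lambdau},
\[
  \Big|\sum_{s\in I,\,s\le t}\ip{u_s}{X_s}\Big|\le\frac{7\ln b_i}{\lambda}=7\eps_ir\sqrt\ell .
\]
Let $t$ be a time of the window, and suppose that $\norm{M_s-M_j}\le r$ for $j\le s<t$. Then $\norm{M_t-M_j}^2=t-j+2\sum_{s\le t}\ip{u_s}{X_s}$. Since $\ell+28\eps_ir\sqrt\ell\le r^2$, we get
\begin{equation}\label{eq:window}
  \big|\norm{M_t-M_j}^2-(t-j)\big|\le28\eps_i(1+28\eps_i)\ell,\qquad\norm{M_t-M_j}\le r .
\end{equation}
By induction on $t$, \eqref{eq:window} holds at all times of the window.

Now let $j<k$ be arbitrary with $k-j\le n_q/2$. Let $\ell$ be the power of two with $\ell/4<k-j\le\ell/2$. Put $\ell'=\max\{1,\ell/(2m)\}$, and let $j'$ be the largest multiple of $\ell'$ not exceeding $j$. Then $(j',\ell)$ is a window of some level $i\ge q$, and $k$ is one of its times. Using \eqref{eq:window} and the inequality $|\sqrt a-\sqrt b|\le\min\{|a-b|/\sqrt b,\sqrt{|a-b|}\}$, we find
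\[
  \big|\norm{M_k-M_{j'}}-\sqrt{k-j'}\big|\le C\eps_i\sqrt\ell .
\]
If $j'\ne j$, then $\ell'=\ell/(2m)$, and $j$ is a time of the window $(j',\ell')$, whose level is $i$ or $i+1$. As $\eps_{i+1}\le2\eps_i$ and $m^{-1/2}\le\min\{1,\eps_i\}$, this gives
\[
  \norm{M_j-M_{j'}}\le57\eps_i\sqrt\ell,\qquad\sqrt{k-j'}-\sqrt{k-j}\le\sqrt{\ell'}\le\eps_i\sqrt\ell .
\]
So the left-hand side of \eqref{eq:scales} is at most $C\eps_i$. Finally, $k-j\le n_i\le N\e^{-i}$, whence
\[
  \eps_i^2\le\frac{54}d\ln\kappa_i\le\frac{54}d\ln\Big(B+\ln\frac N{k-j}\Big).\qedhere
\]
\end{proof}

\section{Proofs}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Part (b) follows from Theorems~\ref{thm:upper} and~\ref{thm:lower}, whose proofs below do not use the present theorem. The upper bound holds because $(\ln d)/d\le1$. For the lower bound, if $H_n\le x$ almost surely, then $x\ge1$ and $Cdx^2\ge\ln\ln n$.

\emph{The upper bound in} (a). Fix $\eta\in(0,1/10]$ and a finite set $\mathcal U$ of unit vectors with $\norm w\le(1+\eta)\max_{u\in\mathcal U}\ip uw$ for all $w\in\R^2$. Consider the pairs $(\lambda,u)$, where $u\in\mathcal U$ and $\lambda\in[n^{-1/2},1]$ is an integer power of $1+\eta$. List them as $(\lambda_i,u_i)_{i\le\nu}$ in nondecreasing order of $\lambda$. Then $\nu=O_\eta(\ln n)$, and \eqref{eq:lacunary} holds with $D=|\mathcal U|(1+\eta)/\eta$. Let $\Gamma$, $K$ and $\beta$ be as in Lemmas~\ref{lem:derivative} and~\ref{lem:step}. Put
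\[
  A=(\tfrac12+\eta)\ln n,\qquad\delta=\eta n^{-1/2},
\]
and assume that $n$ is so large that $2\nu K\e^{-A}<\delta$. We follow the increments by means of Page's cumulative sums \cite{Pag54}:
\[
  z_i(0)=-\frac A{\lambda_i},\qquad
  z_i(t)=\max\Big\{-\frac A{\lambda_i},\ z_i(t-1)+\ip{u_i}{X_t}-\beta_i-\delta\Big\}.
\]
We claim that the steps can be chosen so that $\Gamma(z(t))\le0$ for all $t$. This holds for $t=0$, since otherwise Lemma~\ref{lem:derivative} would give $1=\sum_i\partial_i\Gamma(z(0))\le\nu K\e^{-A}$.

Suppose that $z=z(t-1)$ satisfies $\Gamma(z)\le0$. Let $V$ be the closed set of unit vectors $v\in\R^2$ with $\Gamma(z+(\ip{u_i}v)_i-\beta)\le0$. By Lemma~\ref{lem:step}, the sets $V$ and $-V$ cover the unit circle. The circle is connected, so we can choose $v_t\in V\cap(-V)$. For either value of $X_t=\pm v_t$, the vector $z'$ with coordinates $z_i+\ip{u_i}{X_t}-\beta_i-\delta$ satisfies $\Gamma(z')\le-\delta$. Each difference $z_i(t)-z_i'$ lies in $[0,2]$, and it vanishes unless $z_i(t)=-A/\lambda_i$. If $\Gamma(z(t))$ were positive, convexity and Lemma~\ref{lem:derivative} would give
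\[
  \Gamma(z(t))\le\Gamma(z')+\sum_i\partial_i\Gamma(z(t))\,(z_i(t)-z_i')\le-\delta+2\nu K\e^{-A}<0 .
\]
This contradiction proves the claim.

Let $0\le j<k\le n$ and $\ell=k-j$. By the claim,
\[
  0\ge z_i(k)\ge-A/\lambda_i+\ip{u_i}{M_k-M_j}-(\beta_i+\delta)\ell\quad\text{for all }i .
\]
Since $\delta\le\eta\lambda_i$, every $\lambda$ in our list satisfies
\[
  \norm{M_k-M_j}\le(1+\eta)(\tfrac12+3\eta)\Big(\frac{\ln n}\lambda+\lambda\ell\Big).
\]
If $\ell>\ln n$, choose $\lambda$ between $\sqrt{(\ln n)/\ell}$ and $(1+\eta)\sqrt{(\ln n)/\ell}$. If $\ell\le\ln n$, use $\norm{M_k-M_j}\le\ell$ instead. We obtain $H_n\le(1+\eta)^2(1+6\eta)\sqrt{\ln n}$, and $\eta$ was arbitrary.

\emph{The lower bound in} (a). Fix $\gamma\in(0,1)$, let $n$ be large, and put $x=\sqrt{\gamma\ln n}$. Suppose that a planar martingale with unit steps has $H_n\le x$ almost surely. We denote coordinates by superscripts. Now let $\delta=2x/\sqrt n$, and define
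\[
  \mu=\operatorname{ess\,sup}\max_{0\le t\le n}(M^{(1)}_t-\delta t)\ge0,\qquad G_t=\mu+\delta t-M^{(1)}_t .
\]
Then $G_t\ge0$ almost surely, and for some $j$ the event $\{G_j\le\delta\}$ has positive probability. For $t\ge n/2$ we have $G_t\ge\delta t-x\sqrt t\ge(\sqrt2-1)x\sqrt{n/2}>\delta$. Hence $j<n/2$. From now on we condition on $\{G_j\le\delta\}$, which preserves the martingale property after time $j$.

Let $\ell=\lceil(\ln n)^2\rceil$ and $j<t\le j+\ell$. Then $\E G_{t-1}\le\delta\ell$, and $G_t\ge0$ means that $X^{(1)}_t\le G_{t-1}+\delta$. As $X^{(1)}_t$ has mean zero,
\[
  \E\big(X^{(1)}_t\big)^2\le\E\big|X^{(1)}_t\big|=2\,\E\big(X^{(1)}_t\big)_+\le4\delta\ell .
\]
Using independent auxiliary randomness, round $X^{(2)}_t$ to a sign $\sigma_t$ that equals $1$ with conditional probability $(1+X^{(2)}_t)/2$. These signs are martingale differences, so they are independent Rademacher variables. Moreover,
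\[
  \E\big|\sigma_t-X^{(2)}_t\big|=\E\big[1-\big(X^{(2)}_t\big)^2\big]=\E\big(X^{(1)}_t\big)^2\le4\delta\ell .
\]
Put $S=\sigma_{j+1}+\dots+\sigma_{j+\ell}$. Since $M^{(2)}_{j+\ell}-M^{(2)}_j\le x\sqrt\ell$, Markov's inequality gives
\begin{equation}\label{eq:toosmall}
  \Pr(S\ge x\sqrt\ell+1)\le4\delta\ell^2=n^{-1/2+o(1)} .
\end{equation}
On the other hand, choose an integer $s\in[x\sqrt\ell+1,x\sqrt\ell+3]$ of the same parity as $\ell$. With $h(u)=\frac12[(1+u)\ln(1+u)+(1-u)\ln(1-u)]$, the standard estimate for binomial coefficients gives
\[
  \Pr(S=s)\ge\frac{\e^{-\ell h(s/\ell)}}{\ell+1}=n^{-\gamma/2+o(1)},
\]
because $s/\ell\to0$ and $h(u)\sim u^2/2$ as $u\to0$. For large $n$ this contradicts \eqref{eq:toosmall}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Let $N$ be the power of two in $[2n,4n)$, and apply Theorem~\ref{thm:scales} with $B=100d^2+\ln n$ and $q=0$. All pairs $0\le j<k\le n$ satisfy $k-j\le N/2$. Also $\e^{-B}\le1/n$ and $\ln(B+\ln N)\le C\ln(d\ln n)$.
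\end{proof}

The next proof uses a familiar energy argument: on most scales, the averages of a bounded sequence over two neighbouring intervals are typically close. It has been used, for instance, in sequence prediction \cite{Dru13}.

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $N=2^L\le n<2N$, so that $\ln n\le2L$, and put $\lambda=24dx$. We may assume that $L\ge2\lceil\log_2(4\lambda^2)\rceil$, since otherwise the asserted bound exceeds one for a suitable $C$.

Let $\tau$ be the first time $k$ with $H_k>x$, or $\infty$ if there is none, and let $Y_t=X_t\mathbb I_{\{t\le\tau\}}$. For a dyadic interval $I\subseteq\{1,\dots,N\}$, let $\sigma_I\in\R^d$ have coordinates
\[
  \sigma_I^{(a)}=\frac1{|I|}\sum_{t\in I}\big(Y_t^{(a)}\big)^2,\qquad a=1,\dots,d .
\]
Then $\norm{\sigma_I}\le1$. If $I$ has left half $I^-$ and right half $I^+$, the parallelogram law gives
\[
  \tfrac14\norm{\sigma_{I^-}-\sigma_{I^+}}^2=\tfrac12\norm{\sigma_{I^-}}^2+\tfrac12\norm{\sigma_{I^+}}^2-\norm{\sigma_I}^2 .
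\]
After multiplication by $|I|/N$ these identities telescope, so
\begin{equation}\label{eq:energy}
  \sum_{|I|\ge2}\frac{|I|}N\norm{\sigma_{I^-}-\sigma_{I^+}}^2\le4 .
\end{equation}

Fix $I$ with $\ell=|I^+|\ge4\lambda^2$, and let $j$ be the last element of $I^-$. Condition on the history up to time $j$, and suppose that $\tau>j$. The coordinates of $\sigma_{I^-}$ then sum to one, so we can choose $a$ with $\sigma^{(a)}_{I^-}\ge1/d$. The martingale differences $w_t=Y^{(a)}_t/\sqrt\ell$, $t\in I^+$, satisfy
\[
  |\lambda w_t|\le\tfrac12,\qquad\sum_{t\in I^+}w_t\le x+1\le2x,\qquad\sum_{t\in I^+}w_t^2=\sigma^{(a)}_{I^+} .
\]
Let $p$ be the conditional probability that $\sigma^{(a)}_{I^+}<1/(2d)$. The product $\prod_{t\in I^+}(1+\lambda w_t)$ has conditional mean one. By \eqref{eq:log} it is at most $\exp(2\lambda x-\lambda^2\sigma^{(a)}_{I^+}/4)$. Therefore
\[
  1\le\e^{2\lambda x-\lambda^2/(8d)}+p\,\e^{2\lambda x}=\e^{-24dx^2}+p\,\e^{48dx^2},
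\]
and $p\ge\frac12\e^{-48dx^2}$. Since $\Pr(\tau>j)\ge\Pr(H_n\le x)$, we conclude that
\[
  \E\norm{\sigma_{I^-}-\sigma_{I^+}}^2\ge\frac{\e^{-48dx^2}}{8d^2}\Pr(H_n\le x).
\]
This applies to all intervals of at least $L/2$ different lengths. Taking expectations in \eqref{eq:energy} gives $\Pr(H_n\le x)\le64d^2\e^{48dx^2}/L$, which implies the theorem.
\end{proof}

For the standard facts about continuous martingales used in the last proof, see \cite{RY99}.

\begin{proof}[Proof of Theorem~\ref{thm:continuous}]
Let $B=100d^2$. For each power of two $N$, take the martingale of Theorem~\ref{thm:scales}, set $W^N_{k/N}=M_k/\sqrt N$, and interpolate linearly. For a fixed vector $w$ and a random unit vector $X$ with mean zero, $\E\norm{w+X}^4\le\norm w^4+6\norm w^2+1$. By induction,
\[
  \E\norm{M_k-M_j}^4\le3(k-j)^2 .
\]
By Kolmogorov's criterion the laws of the $W^N$ are tight, so a subsequence converges weakly to the law of a continuous process $W$. The fourth moment bound lets us pass the martingale property of $M_k$ and of $\norm{M_k}^2-k$ to the limit, first at dyadic times and then at all times. Thus $W_t$ and $\norm{W_t}^2-t$ are martingales, which means that $W$ is normalized.

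Fix $q$, and recall that $h_q=n_q/(2N)$ does not depend on $N$. Consider the closed conditions
\[
  \norm{W_t-W_s}\le\sqrt{t-s}\left(1+C\sqrt{\frac1d\ln\Big(B+\ln\frac1{t-s}\Big)}\right),
  \qquad0<t-s\le h_q .
\]
By Theorem~\ref{thm:scales} and the portmanteau theorem, any finitely many of them with dyadic $s$ and $t$ hold together with probability at least $1-\e^{-B-q}$. By monotone convergence and continuity of paths, the same is true of all of them together. When they all hold, $\Lambda(W)\le C/\sqrt d$. Letting $q\to\infty$ proves the first assertion.

Now let $W$ be any normalized continuous martingale, and let $V_a$ be the quadratic variation of its coordinate $W^{(a)}$. These functions are nondecreasing. By Lebesgue's theorem and Fubini's theorem, there is a deterministic $t\in(0,1)$ at which all of them are almost surely differentiable. Their derivatives at $t$ sum to one. By the Dambis--Dubins--Schwarz theorem, on an enlarged probability space there are Brownian motions $Z^{(1)},\dots,Z^{(d)}$ with
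\[
  W^{(a)}_{t+h}-W^{(a)}_t=Z^{(a)}_{V_a(t+h)-V_a(t)} .
\]
Almost surely, each $Z^{(a)}$ obeys the law of the iterated logarithm at zero. Applying it to an index $a$ with $V_a'(t)\ge1/d$ gives $\Lambda(W)\ge\sqrt{2/d}$.
\end{proof}

\end{document}
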